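# The sharp growth exponent of tangent multipliers at local minimizers under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order algorithms certify approximate stationarity by adding rank-one terms, weighted by tangent multipliers, to the Hessian of the Lagrangian. Haeser showed that second-order stationarity is recovered at the limit points of the dual sequence if these terms vanish asymptotically on the critical subspace, and asked when this can be arranged at a local minimizer. We show that it may be impossible even to keep them bounded, and we determine their worst-case growth exponent as the tolerance $\varepsilon$ tends to zero. At every local minimizer of a $C^2$ problem satisfying a local error bound, their size on the critical subspace can be kept $O(\varepsilon^{-s})$, for some $s<1$ depending on the problem and the minimizer. For every $s<1$ there is a quadratic problem, with convex quadratic constraints and a Slater point, that has a global minimizer near which this size is always at least of order $\varepsilon^{-s}$.

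**Keywords:** Second-order optimality conditions, Tangent multipliers, Lower bounds, Error bounds

## 1 Introduction

This paper concerns the size of the parameters with which a second-order algorithm certifies approximate stationarity. Besides approximate Lagrange multipliers, many such algorithms produce, at least implicitly, *tangent multipliers*. These weight the outer products of constraint gradients that are added to the Hessian of the Lagrangian to make it almost positive semidefinite. The resulting condition, AKKT2 [2], holds at every local minimizer.

Haeser [11] showed that, without constant rank, the added terms can hide negative curvature, and that the complementarity condition CAKKT2 [10] does not prevent this. He also identified a control that does. Let $\tau$ be the trace of the added terms on the critical subspace. If $\tau\to0$, then the Weak Second-order Optimality Condition (WSOC) holds at each limit point of the dual sequence [11, Proposition 6]. He left open whether this choice is available at local minimizers under reasonable assumptions.

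Part of the answer follows from known examples. WSOC may fail at a minimizer satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) [4, 5] (see also [6, Example 3.1]), and then $\tau$ cannot tend to zero. Later work gives assumptions that ensure WSOC at minimizers [3, 12] or at limits of augmented Lagrangian iterates [1, 3]. To our knowledge, none of these results says how large $\tau$ must be when WSOC fails, or whether the requirement $\tau=O(1)$ can always be met under MFCQ.

We show that it cannot, and we find the worst-case exponent. Under a local error bound, and hence under MFCQ, a tolerance $\varepsilon$ can be met near any local minimizer with $\tau=O(\varepsilon^{-s})$ for some $s<1$. Our main result is that no single $s<1$ serves for all problems, even when the data are quadratic, the constraints are convex and Slater's condition holds. The dimension of the examples grows with $s$. The lower bound covers every choice of primal, dual and tangent sequences, so it does not depend on the algorithm.

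Section 2 fixes the definitions, and Section 3 proves the two bounds. Section 4 draws consequences for penalty and barrier parameters, and Section 5 concludes.

## 2 Second-order optimality conditions

Consider the problem

$$
\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0,
$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Let $L=f+\lambda^Th+\mu^Tg$, and let $x^*$ be feasible. The critical subspace $S(x^*)$ consists of the vectors orthogonal to the gradients at $x^*$ of the equality and active inequality constraints. We write $P$ for the orthogonal projection onto it. WSOC holds if $\nabla^2L(x^*,\lambda,\mu)$ is positive semidefinite on $S(x^*)$ for some Lagrange multiplier $(\lambda,\mu)$.

The *error bound* holds at $x^*$ if, near $x^*$, the distance to the feasible set is at most a constant times $\sum_i|h_i(x)|+\sum_i\max\{g_i(x),0\}$. It is a standard consequence of MFCQ.

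For a symmetric matrix $M$ we write $M[a,b]=a^TMb$ and $M[a]=M[a,a]$. The space of symmetric $N\times N$ matrices is $\mathbb S^N$, and $a\odot b=(ab^T+ba^T)/2$. Unmarked norms are Euclidean or Frobenius norms.

**Definition 1.** Let $\varepsilon>0$. A tuple $(x,\lambda,\mu,\theta,\eta)$, with $\mu,\theta,\eta\ge0$ and with $\mu_i=\eta_i=0$ whenever $g_i(x^*)<0$, is *$\varepsilon$-approximate* if $\|\nabla L(x,\lambda,\mu)\|\le\varepsilon$ and

$$
\nabla^2L(x,\lambda,\mu)+\sum_{i=1}^m\theta_i\nabla h_i(x)\nabla h_i(x)^T+\sum_{i=1}^p\eta_i\nabla g_i(x)\nabla g_i(x)^T\succeq-\varepsilon I. \tag{2.1}
$$

Its *tangent size* is

$$
\tau=\sum_{i=1}^m\theta_i\|P\nabla h_i(x)\|^2+\sum_{i=1}^p\eta_i\|P\nabla g_i(x)\|^2 .
$$

Up to finitely many terms, an AKKT2 sequence for $x^*$ is a sequence of $\varepsilon_k$-approximate tuples with $x^k\to x^*$ and $\varepsilon_k\to0$. It is a CAKKT2 sequence if, in addition, the products $\lambda_i^kh_i(x^k)$, $\mu_i^kg_i(x^k)$, $\theta_i^kh_i(x^k)^2$ and $\eta_i^kg_i(x^k)^2$ tend to zero. The control proposed in [11] is $\tau_k\to0$. We record its consequence from [11], together with an elementary converse.

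**Proposition 1.** *A feasible point $x^*$ has an AKKT2 sequence with bounded $(\lambda^k,\mu^k)$ and $\tau_k\to0$ if, and only if, it satisfies WSOC.*

**Proof:** For a unit vector $d\in S(x^*)$, (2.1) gives $\nabla^2L(x^k,\lambda^k,\mu^k)[d]\ge-\varepsilon_k-\tau_k$. Passing to a convergent subsequence yields WSOC.

Conversely, let $M=\nabla^2L(x^*,\lambda,\mu)$ satisfy WSOC. Writing $d'=d-Pd$, we have

$$
M[d]\ge-2\|M\|\|d\|\|d'\|-\|M\|\|d'\|^2\ge-\varepsilon\|d\|^2-\big(\|M\|+\|M\|^2/\varepsilon\big)\|d'\|^2 .
$$

The active gradients span $S(x^*)^\perp$. Hence (2.1) holds at $x=x^*$ with tangent multipliers of size $O(1/\varepsilon)$, and $\tau=0$. □

## 3 Main results

We begin with the upper bound. Penalization with a proximal term is the usual way to obtain AKKT2 sequences [2, 10]. Here we use a smoothed exact penalty and follow the optimal value as the proximal weight changes.

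**Theorem 1.** *Let $x^*$ be a local minimizer at which the error bound holds. There are $s\in[0,1)$ and $C>0$ with the following property. For every sequence $\varepsilon_k\to0$ in $(0,1]$, there is a CAKKT2 sequence of $\varepsilon_k$-approximate tuples for $x^*$, with bounded $(\lambda^k,\mu^k)$, such that*

$$
\tau_k\le C\varepsilon_k^{-s}.
$$

*If $f(x)\ge f(x^*)+\alpha\|x-x^*\|^2$ for some $\alpha>0$ and all nearby feasible $x$, then one can take $s=0$.*

**Proof:** Assume $x^*=0$ and $f(0)=0$, and discard the inactive constraints. Put $\alpha=0$ if quadratic growth is not assumed. By the error bound and exact penalization [8, Proposition 2.4.3], there are $\beta>0$ and a closed ball $\mathcal B$ centered at $0$, of radius at most one, on which

$$
f+\beta\sum_i|h_i|+\beta\sum_i\max\{g_i,0\}\ge\alpha\|x\|^2 .
$$

For $t>0$, let $\psi_t(z)=\sqrt{z^2+t^2}$ and

$$
\Phi_t=f+\beta\sum_i\psi_t(h_i)+\frac\beta2\sum_i\big(g_i+\psi_t(g_i)\big).
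$$

Then $\Phi_t\ge\alpha\|x\|^2$ on $\mathcal B$, and $\Phi_t(0)\le Kt$ for a constant $K>0$. For $a>0$, let $v_t(a)$ be the minimum of $\Phi_t+a\|x\|^2$ on $\mathcal B$, and let $x$ be a minimizer. We have

$$
0\le v_t(a)\le Kt,\qquad (a+\alpha)\|x\|^2\le Kt,\qquad \frac a2\|x\|^2\le v_t(a)-v_t(a/2). \tag{3.1}
$$

For small $t$, the point $x$ is interior to $\mathcal B$. Set

$$
\lambda_i=\beta\psi_t'(h_i(x)),\quad \mu_i=\tfrac\beta2\big(1+\psi_t'(g_i(x))\big),\quad \theta_i=\beta\psi_t''(h_i(x)),\quad \eta_i=\tfrac\beta2\psi_t''(g_i(x)).
$$

The unconstrained first- and second-order conditions show that this tuple is $2a$-approximate. Moreover,

$$
|\lambda_i|,\ \mu_i\le\beta,\qquad \theta_i,\ \eta_i\le\beta/t,\qquad \theta_ih_i(x)^2,\ \eta_ig_i(x)^2\le\beta t. \tag{3.2}
$$

Since $P\nabla h_i(0)=P\nabla g_i(0)=0$, it follows that $\tau\le C\|x\|^2/t$. When $\alpha>0$, this is bounded by (3.1).

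In the general case, let $\hat\Phi_t$ be obtained by replacing $f,h,g$ with their second-order Taylor polynomials at $0$. Define the semialgebraic function

$$
\hat v_t(a)=\min\{\hat\Phi_t(x)+a\|x\|^2:\ a\|x\|^2\le Kt\}.
$$

Because $\psi_t$ is 1-Lipschitz, $\Phi_t-\hat\Phi_t=o(\|x\|^2)$ uniformly in $t$. So (3.1) gives $v_t(a)-\hat v_t(a)=o(t)$ for each fixed $a$.

A bounded semialgebraic function of one variable has a limit at $0^+$ and approaches it at least as fast as some positive power [7, Chapter 2]. Thus $V(a)=\lim_{t\to0^+}v_t(a)/t$ exists. It is semialgebraic by the Tarski–Seidenberg theorem, and $0\le V\le K$. The same fact now gives $s\in[0,1)$ with $V(a)-V(a/2)\le Ca^{1-s}$ on $(0,1]$. By the last inequality in (3.1), after enlarging $C$, we have $\tau\le Ca^{-s}$ for all sufficiently small $t$, depending on $a$.

In either case, take $a=\varepsilon_k/2$ and $t=t_k$ sufficiently small, with $t_k/\varepsilon_k\to0$. By (3.1) and (3.2), the resulting sequence is a CAKKT2 sequence. □

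We turn to lower bounds. A *pencil* of order $r$ with $\ell$ parameters is a family $A(\xi)=A_0+\sum_{i=1}^\ell\xi_iA_i$ with $A_i\in\mathbb S^r$. It is *covering* if there is $R_0$ such that every $y\in\mathbb R^r$ satisfies $A(\xi)[y]\ge0$ for some $\xi$ with $\|\xi\|\le R_0$. Define

$$
H_A(\xi,y)=A(\xi)+\sum_{i=1}^\ell A_iyy^TA_i .
$$

Given a covering pencil, choose a simplex with vertices $\xi^1,\dots,\xi^{\ell+1}$ that contains the ball $\|\xi\|\le R_0$. Put $R=\max_i\|\xi^i\|$, and choose $K>0$ with $A(\xi^i)+KI\succeq I$ for all $i$. For $\varsigma\in\{0,1\}$, consider the following problem in $x=(x_0,y)\in\mathbb R\times\mathbb R^r$:

$$
\begin{aligned}
\text{Minimize}\quad & x_0-\tfrac K2\|y\|^2+\varsigma\|y\|^4,\\
\text{subject to}\quad & \tfrac12\big(A(\xi^i)+KI\big)[y]-x_0\le0,\qquad i=1,\dots,\ell+1 .
\end{aligned} \tag{3.3}
$$

Its constraints are convex quadratics, and $(1,0)$ is a Slater point. In particular, MFCQ holds.

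**Proposition 2.** *The point $x^*=0$ is a global minimizer of (3.3), and it is the only one if $\varsigma=1$. There is $C>0$ such that every $\varepsilon$-approximate tuple with $\varepsilon\le1/2$ and $\|x\|\le1$ satisfies $\tau\ge\|\eta\|_1\|y\|^2$ and*

$$
H_A\big(\xi,\,R\sqrt{2\|\eta\|_1}\;y\big)\succeq-C\big(\varepsilon+\varsigma\|y\|^2\big)I
$$

*for some $\xi$ with $\|\xi\|\le R$.*

**Proof:** At a feasible point, $x_0-\frac K2\|y\|^2\ge\frac12\max_iA(\xi^i)[y]\ge0$. This proves the first assertion. Since $S(x^*)=\{0\}\times\mathbb R^r$, we have $\|P\nabla g_i(x)\|\ge\|y\|$, which gives the bound on $\tau$.

The derivative of $L$ with respect to $x_0$ gives $|1-\|\mu\|_1|\le\varepsilon$. With $\xi=\sum_i\mu_i\xi^i/\|\mu\|_1$, we get

$$
\nabla^2_{yy}L\preceq\|\mu\|_1A(\xi)+\big(K\varepsilon+12\varsigma\|y\|^2\big)I,
$$

and the other blocks of $\nabla^2L$ vanish. For $d\in\mathbb R^r$, put $d_0=(A_0+KI)[y,d]$. Then $|d_0|\le C\|d\|$ and

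$$
\big(\nabla g_i(x)^T(d_0,d)\big)^2=\Big(\sum_{j=1}^\ell\xi^i_jA_j[y,d]\Big)^2\le R^2\sum_{j=1}^\ell A_j[y,d]^2 .
$$

Test (2.1) on $(d_0,d)$ and divide by $\|\mu\|_1\ge1/2$. □

Our pencils will have matrices as parameters. Let $Q$ be a quadratic form on a Euclidean space, and let $F_0,\dots,F_\ell$ be symmetric bilinear maps on that space with values in $\mathbb S^N$. For $E=(E_0,\dots,E_\ell)\in(\mathbb S^N)^{\ell+1}$ with $\operatorname{tr}E_0=1$, put

$$
B(E)[v]=Q[v]+\sum_{i=0}^\ell\langle E_i,F_i(v,v)\rangle . \tag{3.4}
$$

We regard $B$ as a pencil, using orthonormal coordinates for $v$ and for $E-(I/N,0,\dots,0)$. If $S^\circ$ denotes the traceless part of $S$, then

$$
H_B(E,z)[v]=B(E)[v]+\|F_0(z,v)^\circ\|^2+\sum_{i=1}^\ell\|F_i(z,v)\|^2. \tag{3.5}
$$

A small example already shows that $\tau$ may be forced to diverge.

**Example:** For $y=(\zeta,\omega)\in\mathbb C^2=\mathbb R^4$, define three real quadratic forms by

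$$
A_0[y]=|\zeta|^2+\operatorname{Re}(\zeta\bar\omega),\qquad A_1[y]+\mathrm iA_2[y]=\zeta\omega .
$$

This pencil is covering with $R_0=1$. We will use the following fact.

$(*)$ Every nontrivial combination of $A_0,A_1,A_2$ vanishes, as a quadratic form, on the plane $\zeta=0$, but does not contain that plane in its kernel. In particular, it is not positive semidefinite.

Let $z=(u,w_0,w_1,w_2,X)$, with $u,w_i\in\mathbb R^2$ and $X\in\mathbb R^{4\times2}$. Define $B$ by (3.4) with $N=2$, $Q=0$ and $F_i(z,z)=2w_i\odot u+X^TA_iX$. For a unit vector $e\perp u$ and $E=(ee^T,\xi_1ee^T,\xi_2ee^T)$, we have $B(E)[z]=A(\xi)[Xe]$. So $B$ is covering.

We claim that $H_B(E,z)\succeq0$ is impossible. Suppose that it holds. Then any $v$ with $B(E)[v]=0$ and $F_i(z,v)=0$ for all $i$ lies in $\ker B(E)$. If $u=0$, this applies to every direction that moves only $w_0$, and it gives $E_0=0$, a contradiction.

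So $u\ne0$. Let $b=u/\|u\|$, let $e\perp b$ be a unit vector, and put $y=Xe=(\zeta,\omega)$. For $d\in\mathbb R^4$, take the direction $v$ with

$$
\dot u=0,\qquad \dot w_i=-X^TA_id/\|u\|,\qquad \dot X=db^T .
$$

All $F_i(z,v)$ vanish, so $\sum_iE_i[b]A_i\succeq0$. By $(*)$, all $E_i[b]$ vanish, and therefore $v\in\ker B(E)$. Pairing $v$ with the directions $\dot X=d'e^T$ gives $\sum_iE_i[e,b]A_i=0$. Hence $E=(ee^T,\xi_1ee^T,\xi_2ee^T)$ for some $\xi$. Pairing $v$ with the direction $\dot u=e$ now gives $A(\xi)y=0$. Since $A(\xi)[y,(\zeta,-\omega)]=|\zeta|^2$, we obtain $\zeta=0$.

Finally, take $\dot u=0$ and $\dot X=de^T$. The matrices $\dot w_i\odot u$ fill the space $\{S\in\mathbb S^2:S[e]=0\}$, so we can arrange $F_i(z,v)=A_i[y,d]I$. Then (3.5) gives $H_A(\xi,\sqrt2\,y)\succeq0$. As $y$ lies in the plane $\zeta=0$, this forces that plane into $\ker A(\xi)$, contrary to $(*)$. The claim is proved.

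Problem (3.3) built from $B$ has 17 variables and 9 constraints. *Every AKKT2 sequence for its minimizer $0$ satisfies $\tau_k\to\infty$.* Indeed, Proposition 2 applied along a subsequence with bounded $\tau_k$ would give $H_B(E,z)\succeq0$ in the limit.

To approach the exponent one, we modify this construction so that it can be repeated, with a gain at each step. Let $A$ be a covering pencil of order $r$ with $\ell$ parameters such that, for some $\nu>0$,

$$
\lambda_{\min}(A(\xi))\le-\nu\qquad\text{for all }\xi\in\mathbb R^\ell. \tag{3.6}
$$

Put $N=\ell+3$ and $\gamma=\nu/(4N)$. We need two auxiliary spaces.

The first is the space $\mathcal W$ of linear maps $w:\mathbb R^N\to\mathbb S^N$ such that $w(u)[u]=0$ for all $u$. For orthonormal vectors $a,b$ and a unit vector $b'$, it contains

$$
w^{abb'}(u)=b'\odot\big(\langle a,u\rangle b-\langle b,u\rangle a\big),\qquad \|w^{abb'}\|^2\le2,\quad w^{abb'}(a)=b'\odot b. \tag{3.7}
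$$

The second is a Euclidean space $\mathcal Z$ carrying a Clifford system (see [9]). Precisely, we need symmetric operators $\Gamma(S)$ on $\mathcal Z$, linear in $S\in\mathbb S^N$, and a unit vector $\sigma\in\mathcal Z$ such that

$$
\Gamma(S)\Gamma(S')+\Gamma(S')\Gamma(S)=2\langle S,S'\rangle I,\qquad \Gamma(S)[\sigma]=0. \tag{3.8}
$$

The classical choice is the exterior algebra of $\mathbb S^N$, with $\sigma=1$ and with $\Gamma(S)$ the sum of exterior multiplication by $S$ and its adjoint.

Let $\alpha$ now range over the positions of an $r\times N$ matrix. To a family $Z=(Z_\alpha)$ in $\mathcal Z$ we associate the matrix $X\in\mathbb R^{r\times N}$ with $X_\alpha=\langle\sigma,Z_\alpha\rangle$. Likewise, $\dot Z$ determines $\dot X$. Define symmetric bilinear maps $G_i$, with values in $\mathbb S^N$, by requiring that

$$
\sum_{i=0}^\ell\langle E_i,G_i(Z,\dot Z)\rangle=\sum_{i=0}^\ell\langle E_i,X^TA_i\dot X\rangle-\gamma\sum_\alpha\Gamma(E_0)[Z_\alpha,\dot Z_\alpha]
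$$

for all $E\in(\mathbb S^N)^{\ell+1}$.

**Definition 2.** The *lift* of $A$ is the pencil $B$ of the form (3.4), in the variables $z=(u,w,Z)\in\mathbb R^N\times\mathcal W^{\ell+1}\times\mathcal Z^{rN}$, with

$$
Q[z]=\|u\|^2+\gamma\|Z\|^2,\qquad F_i\big(z,(\dot u,\dot w,\dot Z)\big)=w_i(\dot u)+\dot w_i(u)+G_i(Z,\dot Z).
$$

We write $u(z)$ for the first component of $z$. We also allow $A$ to be the *empty* pencil, with $r=\ell=0$. In that case $Z$ is absent.

**Proposition 3.** *The lift $B$ is covering and satisfies (3.6) with constant $1/(3N^2)$. Moreover, for all $E$ and $z$,*

$$
\|u(z)\|^2\le\|z\|\,\|B(E)z\|. \tag{3.9}
$$

**Proof:** Given $z$, choose a unit vector $e$ with $u\in\mathbb Re$. Then choose $\|\xi\|\le R_0$ with $A(\xi)[Xe]\ge0$. For $E=(ee^T,\xi_1ee^T,\dots,\xi_\ell ee^T)$, the terms in $w$ vanish, and

$$
B(E)[z]=\|u\|^2+A(\xi)[Xe]+\gamma\sum_\alpha\big(I-\Gamma(ee^T)\big)[Z_\alpha]\ge0,
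$$

because $\Gamma(ee^T)^2=I$.

Given $E$, choose a unit vector $b$ with $E_0[b]\ge1/N$ and a unit vector $a\perp b$. Take $u=-a/N$ and $w_0=w^{abb}$, with all other components zero. Then $B(E)[z]\le-1/N^2$ and $\|z\|^2\le3$.

Finally, $B(E)[z,(u,-w,0)]=\|u\|^2$, which gives (3.9). □

For $\rho\ge1$ and $\delta>0$, call $y$ *$(R,\rho,\delta)$-admissible* for a pencil $A$ if

$$
\|y\|\le\rho\qquad\text{and}\qquad H_A(\xi,y)\succeq-(\delta/\rho)^2I\quad\text{for some }\|\xi\|\le R .
$$

The next proposition is the core of the lower bound. It passes from an admissible point of the lift to an admissible point of $A$. In doing so, $\delta$ changes only by a constant factor, while the quantity $\rho\|u\|$ shrinks by a factor of order $\delta^{1/4}$.

**Proposition 4.** *Let $B$ be the lift of $A$, where $A$ is empty or is itself a lift, and let $R>0$. There are $\delta_0,c_0,C_0>0$ with the following property. If $0<\delta\le\delta_0$, $z$ is $(R,\rho,\delta)$-admissible for $B$, and $\kappa=\rho\|u(z)\|$, then:*

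*(a) $\kappa\ge c_0$.*

*(b) If $A$ is not empty, it has a $(2R,\rho',C_0\delta)$-admissible point $y$, for some $\rho'\ge1$, such that $\rho'\|u(y)\|\le C_0\delta^{1/4}\kappa$.*

**Proof:** Throughout, $C$ and the constants in $O(\cdot)$ depend only on $A$ and $R$, and $\delta_0\le1$ is decreased as needed. Write $z=(u,w,Z)$, let $E$ be the parameter given by admissibility, and put

$$
\varepsilon=\delta^2/\rho^2,\qquad H=H_B(E,z)+\varepsilon I\succeq0 .
$$

We will repeatedly use (3.5) and the inequality $H[v,v']^2\le H[v]H[v']$.

*Step 1: $\kappa$ is bounded below, and $E$ is aligned with $u$.* Let $v$ have $\dot w_i=w^{abb'}$ as its only nonzero component, and let $v'=(a,0,0)$. Let $q$ be the norm of the projection of $u$ onto $\operatorname{span}\{a,b\}$. Then

$$
H[v]\le q^2+2\varepsilon,\qquad H[v']\le3\rho^2,\qquad \big|H[v,v']-E_i[b',b]\big|\le\rho q .
$$

Hence

$$
|E_i[b',b]|\le3(\rho q+\delta). \tag{3.10}
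$$

Taking $i=0$ and summing over an orthonormal basis of vectors $b'=b$ gives $1\le3N(\kappa+\delta)$. This proves (a) for small $\delta_0$.

From now on, $A$ is not empty. Put $e=u/\|u\|$ and $\pi_i=E_i[e]$. If $b\perp e$, we can choose $a$ orthogonal to both, since $N\ge3$. Then $q=0$, and (3.10) gives $\|E_ib\|\le3\delta$. Consequently

$$
E_i=\pi_iee^T+O(\delta),\qquad \pi_0=1+O(\delta)\ge\tfrac12. \tag{3.11}
$$

Write $M=\sum_{i=0}^\ell\pi_iA_i$. Since $\|u\|\le\rho$, we also have

$$
\|u\|^2\le\kappa,\qquad \varepsilon\le\delta^2/\kappa,\qquad \varepsilon/\|u\|^2=\delta^2/\kappa^2 .
$$

*Step 2: Test directions.* For $S\in\mathbb S^N$, put $S'=S-S[e]I$ and $S''=S'+2e\odot(S'e)$, and define

$$
W_S(a)=\langle e,a\rangle S''-e\odot(S''a).
$$

Direct computation shows that $W_S\in\mathcal W$, that $\|W_S\|\le C\|S\|$, and that

$$
W_S(e)=S-S[e]I,\qquad W_S(b)[e]=-2S[e,b]\quad\text{for }b\perp e. \tag{3.12}
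$$

Given $\dot Z$, abbreviate $G_i=G_i(Z,\dot Z)$ and define

$$
v=v(\dot Z)=\big(0,\ (-W_{G_i}/\|u\|)_i,\ \dot Z\big).
$$

By (3.12), $F_i(z,v)=G_i[e]I$. Therefore

$$
\begin{aligned}
H[v]\le{}&\sum_{i=0}^\ell\langle E_i,\dot X^TA_i\dot X\rangle+\gamma\sum_\alpha\big(I-\Gamma(E_0)\big)[\dot Z_\alpha]\\
&+N\sum_{i=1}^\ell A_i[Xe,\dot Xe]^2+C\frac{\delta^2}{\kappa}\Big(1+\frac{\|Z\|^2}{\kappa}\Big)\|\dot Z\|^2 .
\end{aligned} \tag{3.13}
$$

Next, consider the subspace

$$
T=\{b\perp e:\ w_i(b)[e]=0\ \text{ for } i=1,\dots,\ell\}.
$$

Its dimension is at least $N-1-\ell=2$. For a unit vector $b\in T$, put

$$
v_b=\big(\|u\|b,\ (-W_{w_i(b)})_i,\ 0\big).
$$

Then $F_i(z,v_b)=\|u\|\,w_i(b)[e]\,I$. Thus the squared terms in (3.5) vanish at $v_b$, and

$$
H[v_b]\le\|u\|^2+C\rho\|u\|+C\varepsilon\rho^2\le C\kappa .
$$

By (3.11) and (3.12),

$$
H[v_b,v]=-\sum_i\langle E_i,W_{G_i}(b)\rangle+\varepsilon\langle v_b,v\rangle=2\sum_i\pi_iG_i[e,b]+O\big(\delta\|Z\|\|\dot Z\|\big),
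$$

where we used $\varepsilon\rho/\|u\|=\delta^2/\kappa\le C\delta$.

Write $\Gamma_b=\Gamma(\sqrt2\,e\odot b)$ and $\Gamma_*=\Gamma(ee^T)$. By (3.8), these are anticommuting symmetric involutions. The last two estimates show that, *whenever $\dot Xe=0$*,

$$
\Big|M[Xe,\dot Xb]-\sqrt2\,\gamma\pi_0\sum_\alpha\langle\Gamma_bZ_\alpha,\dot Z_\alpha\rangle\Big|\le C\sqrt{\kappa H[v]}+C\delta\|Z\|\|\dot Z\|. \tag{3.14}
$$

*Step 3: The size of $Z$.* Fix $\alpha$. Since $\dim T\ge2$, there is a unit vector $b\in T$ with $\langle\sigma,\Gamma_bZ_\alpha\rangle=0$. Take $\dot Z_\alpha=\Gamma_bZ_\alpha$, with the other components of $\dot Z$ equal to zero. Then $\dot X=0$, and (3.13) gives

$$
H[v]\le C\big(1+\delta^2\|Z\|^2/\kappa^2\big)\|Z_\alpha\|^2 .
$$

The left side of (3.14) is $\sqrt2\,\gamma\pi_0\|Z_\alpha\|^2$. Using (a), we get $\|Z_\alpha\|\le C\sqrt\kappa+C\delta\|Z\|$. Summing over $\alpha$ and taking $\delta_0$ small yields

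$$
\|Z\|\le C\sqrt\kappa. \tag{3.15}
$$

In particular, the last term in (3.13) is at most $C(\delta^2/\kappa)\|\dot Z\|^2$.

*Step 4: A sharper estimate for $\pi_0$.* If $\Gamma_*\dot Z_\alpha=\dot Z_\alpha$, then (3.8) gives

$$
\Gamma(E_0)[\dot Z_\alpha]=\langle\Gamma(E_0)\dot Z_\alpha,\Gamma_*\dot Z_\alpha\rangle=\pi_0\|\dot Z_\alpha\|^2 .
$$

Call $\dot Z$ *invariant* if $\Gamma_*$ fixes all its components. For invariant $\dot Z$, the second term in (3.13) equals $\gamma(1-\pi_0)\|\dot Z\|^2$. Every matrix $\dot X$ comes from an invariant $\dot Z$, namely

$$
\dot Z_\alpha=\dot X_\alpha(\sigma+\Gamma_*\sigma),\qquad \|\dot Z\|^2=2\|\dot X\|^2. \tag{3.16}
$$

Apply (3.13) and (3.16) to $\dot X=db^T$, where $\|d\|=1$, and sum over an orthonormal basis of vectors $b\perp e$. With $t_i=\operatorname{tr}E_i-\pi_i$, so that $t_0=1-\pi_0$, this gives

$$
0\le\sum_{i=0}^\ell t_iA_i[d]+2\gamma(N-1)t_0+C\delta^2/\kappa .
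$$

If $t_0>0$, then (3.6) provides $d$ for which the sum is at most $-\nu t_0$. Since $2\gamma(N-1)\le\nu/2$, we obtain $t_0\le C\delta^2/\kappa$. This inequality is trivial if $t_0\le0$. Hence, for every invariant $\dot Z$,

$$
0\le H[v]\le\sum_{i=0}^\ell\langle E_i,\dot X^TA_i\dot X\rangle+N\sum_{i=1}^\ell A_i[Xe,\dot Xe]^2+C\frac{\delta^2}{\kappa}\|\dot Z\|^2. \tag{3.17}
$$

*Step 5: An admissible point of $A$.* Put $y=\sqrt{2N}\,Xe$ and $\xi_i=\pi_i/\pi_0$ for $i\ge1$. Then $\|\xi\|\le2R$ and $M=\pi_0A(\xi)$. Applying (3.16) and (3.17) to $\dot X=de^T$, and dividing by $\pi_0$, gives

$$
H_A(\xi,y)\succeq-C(\delta^2/\kappa)I .
$$

By (a) and (3.15), there is a constant $C_1$ such that $\rho'=C_1\sqrt\kappa\ge\max\{1,\|y\|\}$. So $y$ is $(2R,\rho',C_0\delta)$-admissible when $C_0$ is large enough.

*Step 6: $y$ is almost in the kernel of $A(\xi)$.* Let $Z_\alpha^-=(Z_\alpha-\Gamma_*Z_\alpha)/2$. Fix $\alpha$, and choose a unit vector $b\in T$ with $\langle\sigma,\Gamma_bZ_\alpha^-\rangle=0$. Take $\dot Z_\alpha=\Gamma_bZ_\alpha^-$, with the other components zero. This $\dot Z$ is invariant and has $\dot X=0$. By (3.17),

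$$
H[v]\le C(\delta^2/\kappa)\|Z_\alpha^-\|^2 .
$$

The left side of (3.14) is $\sqrt2\,\gamma\pi_0\|Z_\alpha^-\|^2$. Hence

$$
\|Z_\alpha^-\|\le C\delta+C\delta\|Z\|\le C\delta\sqrt\kappa .
$$

Now take any unit vector $b\in T$ and $\dot X=db^T$, with $\|d\|=1$ and with $\dot Z$ given by (3.16). By (3.11) and (3.17), $H[v]\le C\delta$. Each $\Gamma_b\dot Z_\alpha$ lies in the $(-1)$-eigenspace of $\Gamma_*$, so

$$
\langle\Gamma_bZ_\alpha,\dot Z_\alpha\rangle=\langle Z_\alpha^-,\Gamma_b\dot Z_\alpha\rangle=O(\delta\sqrt\kappa).
$$

Thus (3.14) gives $|M[Xe,d]|\le C\sqrt{\delta\kappa}$ for every unit $d$. It follows that $\|A(\xi)y\|\le C\sqrt{\delta\kappa}$.

Since $A$ is a lift, (3.9) applies to it and gives $\|u(y)\|^2\le C\sqrt\delta\,\kappa$. Therefore $\rho'\|u(y)\|\le C\delta^{1/4}\kappa$, which proves (b). □

We can now prove our main result.

**Theorem 2.** *For every $s\in(0,1)$ there are a covering pencil and constants $c,\varepsilon_0>0$ with the following property. For problem (3.3), with $\varsigma\in\{0,1\}$ and $x^*=0$, every $\varepsilon$-approximate tuple with $\varepsilon\le\varepsilon_0$ and $\|x\|\le\varepsilon_0$ satisfies*

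$$
\tau\ \ge\ \|\eta\|_1\|y\|^2\ \ge\ c\,\big(\varepsilon+\varsigma\|y\|^2\big)^{-s}.
$$

*In particular, $\tau\ge c\,\varepsilon^{-s}$ for the quadratic problem $\varsigma=0$. For both values of $\varsigma$, every AKKT2 sequence for $x^*$ has $\tau_k\to\infty$.*

**Proof:** Let $A^{(0)}$ be the lift of the empty pencil, and let $A^{(j+1)}$ be the lift of $A^{(j)}$. Proposition 3 shows that these are well defined and covering.

We claim that, for each $j$ and $R$, there are $c_1,\delta_1>0$ such that every $(R,\rho,\delta)$-admissible point $z$ of $A^{(j)}$ with $\delta\le\delta_1$ satisfies

$$
\rho\|u(z)\|\ge c_1\delta^{-j/4}. \tag{3.18}
$$

For $j=0$, this is Proposition 4(a). For the inductive step, Proposition 4(b) and the claim for $j-1$ and $2R$ give, for small $\delta$,

$$
C_0\delta^{1/4}\rho\|u(z)\|\ge c_1'(C_0\delta)^{-(j-1)/4}.
$$

This proves the claim.

Choose $j$ with $j/(j+8)\ge s$. Build (3.3) from $A=A^{(j)}$, and let $R$ be the corresponding radius. Suppose that $H_A(\xi,z)\succeq-\hat\varepsilon I$, where $\|\xi\|\le R$ and $0<\hat\varepsilon\le1$. Then $z$ is $(R,\rho,\delta)$-admissible with

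$$
\rho=\max\{1,\|z\|\},\qquad \delta=\rho\sqrt{\hat\varepsilon}.
$$

If $\delta>\delta_1$, then $\rho^2>\delta_1^2/\hat\varepsilon$. Otherwise (3.18) gives $\rho^2\ge c_1(\rho^2\hat\varepsilon)^{-j/8}$. In both cases

$$
\rho^2\ge c_2\,\hat\varepsilon^{-j/(j+8)}\ge c_2\,\hat\varepsilon^{-s}
$$

for a constant $c_2>0$. For small $\hat\varepsilon$ this forces $\rho>1$, and so $\|z\|^2\ge c_2\hat\varepsilon^{-s}$.

By Proposition 2, we may apply this bound with $z=R\sqrt{2\|\eta\|_1}\,y$ and $\hat\varepsilon=C(\varepsilon+\varsigma\|y\|^2)$. □

## 4 Discussion

The two theorems can be restated in terms of the tangent multipliers themselves. Let $\Theta(\varepsilon)$ be the infimum of $\|(\theta,\eta)\|_1$ over the $\varepsilon$-approximate tuples with $\|x-x^*\|\le\varepsilon$.

**Proposition 5.** *Let $x^*$ be a local minimizer satisfying MFCQ. If WSOC holds, then $\Theta(\varepsilon)=O(\varepsilon^{-1})$. Otherwise there are $c,C>0$ such that*

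$$
c\,\varepsilon^{-2}\le\Theta(\varepsilon)\le C\,\varepsilon^{-3}
$$

*for small $\varepsilon$. No exponent smaller than 3 gives an upper bound for all such problems, even among those with convex quadratic constraints, a quartic objective and a unique global minimizer $x^*$.*

**Proof:** The first bound was obtained in the proof of Proposition 1. If $\liminf_{\varepsilon\to0}\varepsilon^2\Theta(\varepsilon)=0$, then there is an AKKT2 sequence with $\tau_k\to0$. Its dual sequence is bounded by MFCQ, so WSOC holds by Proposition 1.

The upper bound follows from (3.1) and (3.2) with $a=\varepsilon/2$ and $t=\varepsilon^3/(2K)$. Finally, Theorem 2 with $\varsigma=1$ gives, for each $s<1$, a problem with $\Theta(\varepsilon)\ge c\,\varepsilon^{-2-s}$ for small $\varepsilon$. □

This last bound restricts the parameters of standard methods. Where the Powell–Hestenes–Rockafellar augmented Lagrangian is twice differentiable, its Hessian has the form in (2.1), with tangent multipliers at most equal to the penalty parameter. Suppose that, on our example, such a point lies within $\varepsilon$ of $x^*$ and solves the subproblem to first- and second-order tolerance $\varepsilon$. Then the penalty parameter is at least of order $\varepsilon^{-2-s}$, whatever multiplier estimate is used. For the logarithmic barrier with parameter $t$, we have $\eta_i=\mu_i^2/t$ and $\|\mu\|_1\le1+\varepsilon$. The same requirement then forces $t=O(\varepsilon^{2+s})$. These statements bound the parameters, and we make no claim about iteration counts.

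The obstruction in Theorem 2 goes beyond the failure of WSOC. For instance, WSOC fails in the example of [4], but quadratic growth holds there, so Theorem 1 still gives bounded $\tau$. In our examples, the scaling $(u,w)\mapsto(tu,w/t)$ with $0<t<1$ preserves every $F_i(z,z)$ and decreases $Q[z]$ when $u\ne0$, while the limiting value $u=0$ is never admissible for small $\delta$. This is related to the familiar non-attainment of the infimum of $x_1^2+(x_1x_2-1)^2$. Nesting a degeneracy to worsen an exponent is also familiar from error bounds for linear matrix inequalities [13]. The additional difficulty here is that an approximate tuple need not be feasible, nor stationary at the scale of $\|x-x^*\|$, so the nested structure has to be enforced by the curvature test alone.

## 5 Concluding remarks

At local minimizers satisfying MFCQ, the control of tangent multipliers proposed in [11] is available exactly when WSOC holds. Its relaxation to $\tau=O(1)$ is available under quadratic growth, but it is not a necessary optimality condition, even for quadratic problems with convex constraints and a Slater point. What can always be achieved is $\tau=O(\varepsilon^{-s})$ for some $s<1$, and the supremum of the exponents required is exactly one. The size of our examples increases very quickly as $s$ approaches one, and we have not determined the best exponent for a fixed number of variables or constraints.
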